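\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\bw}{\bar\omega}
\newcommand{\gap}{\Delta_\lambda}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bfseries The Optimal Leakage in Compressed Exact Diffusion\\ with Error Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decentralized method CED-EF of Alghunaim and Yuan feeds back a fraction
$\eta$ of its accumulated compression error. Its known guarantees are best at
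$\eta=1$. We ask what this leakage parameter is for and determine its best
value. Consider smooth strongly convex costs with condition number $\kappa$,
scaled unbiased compressors of fixed variance $\omega>0$, and any fixed
connected network. With exact gradients and $\eta$ below a constant, the best
worst-case time constant of CED-EF is
$\Theta(\eta\kappa+\sqrt{\kappa/\eta}+1/\eta)$. The optimal leakage is of order
$\kappa^{-1/3}$ and gives the time constant $\Theta(\kappa^{2/3})$, whereas
constant leakage cannot do better than order $\kappa$. The algorithm is
unchanged and still sends one compressed vector per gradient. On quadratic
costs the time constant improves to $\cO((1+\omega)\sqrt{\kappa/\gap})$ when
$\kappa\ge1/\gap$, where $\gap$ is the spectral gap. On the class of all
contractive compressors with a given parameter at most $1/5$, no tuning gives a
time constant sublinear in $\kappa$.
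\end{abstract}

\section{Introduction}

\subsection{Problem setup}
A network of $N$ agents seeks
\begin{equation}\label{problem}
x^\star=\arg\min_{x\in\mathbb R^n}f(x),\qquad
f(x)\triangleq\frac1N\sum_{i=1}^Nf_i(x).
\end{equation}
Agent $i$ has a gradient oracle for $f_i$ and broadcasts one compressed vector
to its neighbors in each iteration. The local costs may differ arbitrarily.

CED-EF \cite{ced} solves \eqref{problem} by combining exact diffusion
\cite{ed,nids} with error feedback. Each agent stores its entire compression
error but adds only a fraction $\eta\in(0,1]$ of it to the next compressor
input. In \cite{ced}, decreasing $\eta$ tightens the stepsize conditions and
enlarges the error bounds, and the final rates take $\eta=\Theta(1)$. Can a
small leakage ever help, and if so, how small should it be?

\subsection{Related work}
Linear convergence over networks with unbiased compression was established in
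\cite{lessbit,lead}; see also \cite{proxlead}. Stochastic gradients are treated
in \cite{cedas,motef,ced}, and the last two works allow biased compressors. The
linear rates in this literature have time constants at least proportional to
$\kappa$. The work \cite{lessbit} suggests acceleration through a Catalyst outer
loop but does not carry it out. Without compression, the optimal number of
communication rounds per digit of accuracy is of order $\sqrt{\kappa/\gap}$,
and the lower bound already holds for quadratic costs \cite{scaman,opapc}.

With a server, order $\sqrt\kappa$ is attained under compression by methods
that contain an explicit acceleration mechanism \cite{adiana,eclk,he}. Tight
worst-case analyses of classical error feedback and EF21 under contractive
compression appear in \cite{tight1,tight2}. Partial feedback of the error is
used in EControl \cite{econtrol} to control the error under heterogeneous data.

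We borrow several ideas. The error-corrected iterate is standard in the
analysis of error feedback \cite{stich}. That delayed updates act as momentum
was observed in \cite{async}. The noiseless single-agent form of CED-EF belongs
to the family of momentum methods with Hessian damping \cite{din,qhm}. Moreau
envelopes serve as potential functions in \cite{davis}. Here an envelope,
evaluated at a point shifted by the error buffer, replaces the potential energy
of a primal-dual momentum system.

\subsection{Contributions}
\begin{enumerate}
\item \textbf{Acceleration by leakage.} On every connected network and for
every unbiased compressor, a suitable tuning of CED-EF has time constant
$\cO(\kappa^{2/3})$, with explicit dependence on $\omega$ and $\gap$. The
compressors need not be independent across agents. To our knowledge, earlier
bounds for decentralized methods that send one message of arbitrary fixed
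variance per gradient are at least linear in $\kappa$ (Table~\ref{tab}).

\item \textbf{Matching lower bound.} On a fixed network, our bound is sharp
jointly in $\kappa$, $\omega$ and $\eta$ over all constant parameter choices.
The exponent $2/3$ remains sharp for independent compressors.

\item \textbf{Quadratic costs.} For least squares, CED-EF attains the optimal
order $\sqrt{\kappa/\gap}$ up to a factor $1+\omega$, when $\kappa\ge1/\gap$.

\item \textbf{Contractive compressors.} If only contractivity is assumed, then
under heavy compression no choice of leakage accelerates the method.
\end{enumerate}

\section{Algorithm and proposed tuning}

\subsection{Network combination matrix}
Agent $i$ gives weight $w_{ij}\ge0$ to agent $j$, with $w_{ij}=0$ unless $j=i$
or $j$ is a neighbor of $i$. We write $W=[w_{ij}]$, denote its second largest
eigenvalue by $\lambda$, and set $\gap\triangleq1-\lambda$.

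\subsection{CED-EF}
The method has parameters $\alpha,\beta,\theta>0$ and $\gamma,\eta\in(0,1]$. It
starts from $\phi_i^0=x_i^0=x^0$ and $y_i^0=e_i^0=0$, and iterates
\begin{subequations}\label{alg}
\begin{align}
\hat x_i^k&=x_i^k-\alpha\nabla F_i(x_i^k;\xi_i^k)-y_i^k,&
q_i^k&=\cC_i(\hat x_i^k-\phi_i^k+\eta e_i^k),\\
e_i^{k+1}&=e_i^k+\hat x_i^k-\phi_i^k-q_i^k,&
\phi_i^{k+1}&=\phi_i^k+\beta q_i^k,\\
y_i^{k+1}&=y_i^k+\gamma\sum\nolimits_jw_{ij}(\hat\phi_i^k-\hat\phi_j^k),&
x_i^{k+1}&=(1-\gamma)\phi_i^{k+1}+\gamma\sum\nolimits_jw_{ij}\phi_j^{k+1},
\end{align}
\end{subequations}
where $\hat\phi_i^k=\phi_i^k+\theta q_i^k$. Only $q_i^k$ is transmitted, since
the weighted sums can be updated from the received messages.

Except in Theorem~\ref{thm:contr}, we take $\cC_i=\delta\cQ_i$, where $\cQ_i$ is
unbiased with variance parameter $\omega$ and $\delta\in(0,1)$. This compressor
is $\delta$-contractive whenever $\delta\le1/(1+\omega)$. The choice
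$\delta=1/(1+\omega)$ is the one discussed in \cite{ced}. We treat $\delta$ as a
tuning parameter, which does not affect the message length.

To see the role of $\eta$, take one agent, exact gradients and $\cQ=I$. With
$d^k=x^k-x^{k+1}$ and $g^k=\alpha\beta\nabla f(x^k)$, recursion \eqref{alg} gives
\[
d^{k+1}=(1-\delta\eta)d^k+\delta\eta\,g^{k+1}+\delta(1-\eta)(g^{k+1}-g^k).
\]
At $\eta=1$ this is the heavy-ball method. Leakage adds the last term, which
damps directions of high curvature. Such damping matters because the momentum
itself passes through the compressor.

\paragraph{Proposed tuning.}
Put $\bw\triangleq1+\omega$, $\epsilon\triangleq1/640$,
$\tau\triangleq\alpha\beta$ and $p\triangleq\beta+\theta$. Our upper bounds use
\begin{equation}\label{tuning}
\gamma=\frac14,\qquad \delta\le\frac12,\qquad \eta\le\frac{\epsilon}{\bw},\qquad
p=\frac{\epsilon}{\delta\bw},\qquad \beta=\frac{\delta\eta p}{16},\qquad
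\tau\le\frac pL .
\end{equation}
Given $\delta,\eta,\tau$, these relations determine $\alpha,\beta,\theta$. The
numerical constants are not optimized.

\section{Convergence result}

\subsection{Main assumptions}
We write $|\cdot|$ for the Euclidean norm. The symbols $\lesssim$ and $\gtrsim$
hide absolute constants.

\begin{assumption}[Weight matrix]\label{as:W}
$W$ is symmetric, doubly stochastic and primitive. In particular, $0<\gap<2$.
\end{assumption}

\begin{assumption}[Costs]\label{as:f}
Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\kappa\triangleq L/\mu$.
\end{assumption}

\begin{assumption}[Gradient oracle]\label{as:g}
Given the past, the errors $\nabla F_i(x_i^k;\xi_i^k)-\nabla f_i(x_i^k)$ are
independent across agents, have mean zero, and have second moment at most
$\sigma^2$.
\end{assumption}

\begin{assumption}[Compression]\label{as:Q}
$\cC_i=\delta\cQ_i$, where, given the past and the current gradient samples,
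$\E\cQ_i(v)=v$ and $\E|\cQ_i(v)-v|^2\le\omega|v|^2$ for all $v$.
\end{assumption}

A number $T\ge1$ is a \emph{time constant} of a parameter choice on a class of
instances if, for $\sigma=0$, every instance in the class satisfies
\[
\textstyle\sum_i\E|x_i^k-x^\star|^2=\cO\big((1-1/T)^k\big).
\]
The hidden constant may depend on the instance. This makes the lower bounds
stronger, and our upper bounds have explicit constants anyway. For given
$W,L,\mu,\omega$, let $T^\star(\eta)$ be the infimum of the time constants on the
class defined by Assumptions~\ref{as:f} and~\ref{as:Q}, taken over all
$\alpha,\beta,\theta,\gamma,\delta$.

\subsection{General strongly convex results}
Define
\begin{equation}\label{Tdef}
T_1\triangleq\frac8{\tau\mu}+\frac{1600}{\delta\eta\gap},\qquad
\mathcal R_0\triangleq\Big(1+\frac{3\tau L}{\delta\eta}\Big)|x^0-x^\star|^2
+\frac{4\tau^2}{\beta\gap N}\sum_i|\nabla f_i(x^\star)|^2 .
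\end{equation}

\begin{theorem}[Convergence with small leakage]\label{thm:up}
Let Assumptions~\ref{as:W}--\ref{as:Q} and \eqref{tuning} hold, and suppose that
\begin{equation}\label{leak}
\eta\omega\le\epsilon\delta .
\end{equation}
If $\sigma=0$, then
\begin{equation}\label{detrate}
\frac1N\sum_i\E|x_i^K-x^\star|^2\le4\mathcal R_0(1-1/T_1)^K .
\end{equation}
For any $\sigma\ge0$, the centroid
$\bar\phi_e^K\triangleq\frac1N\sum_i(\phi_i^K+\beta e_i^K)$ satisfies
\begin{equation}\label{storate}
\E|\bar\phi_e^K-x^\star|^2\le(1+8\tau LB)\mathcal R_0(1-1/T_1)^K
+T_1\tau^2\sigma^2\Big(\frac1N+40\,\bw\tau LB\Big),
\end{equation}
where $B\triangleq4/(p\gap)+1/(\delta\eta)$.
\end{theorem}

Theorem~\ref{thm:up} and the next corollary are proved in
Appendix~\ref{app:up}.

\begin{corollary}[Convergence rate]\label{cor:up}
For every $\eta\le\epsilon/(2\bw)$,
\begin{equation}\label{upeta}
T^\star(\eta)\lesssim\eta\omega\bw\kappa+\sqrt{\frac{\bw\kappa}{\eta\gap}}
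+\frac1{\eta\gap}.
\end{equation}
The choice
$\eta=\frac{\epsilon}{2\bw}\min\{1,(\bw^2/(\omega^2\kappa\gap))^{1/3}\}$ gives
\begin{equation}\label{upbest}
T^\star(\eta)\lesssim\Big(\frac{\omega\bw^2\kappa^2}{\gap}\Big)^{1/3}
+\bw\sqrt{\frac{\kappa}{\gap}}+\frac{\bw}{\gap}.
\end{equation}
\end{corollary}

\begin{remark}[Standard scaling]
Let $\omega\ge1$ and keep $\delta=1/\bw$. An example is the compressor that
retains a uniformly random fraction $\delta$ of the coordinates. With
$\eta=\epsilon\delta^2$ and $\tau=p/L$, we get
$T_1\lesssim\kappa+1/(\delta^3\gap)$. Leakage thus removes the compression level
from the term that grows with $\kappa$.
\end{remark}

\begin{remark}[Linear speedup]
Fix $\delta$ and $\eta$, and let $\tau=64\log K/(\mu K)$. For large $K$ we have
$T_1\le16/(\tau\mu)$, and \eqref{storate} becomes
$\widetilde\cO(\sigma^2/(\mu^2NK))+\widetilde\cO(K^{-2})$. Small leakage therefore
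preserves the linear speedup in $N$.
\end{remark}

\subsection{Quadratic result}
For quadratic costs, condition \eqref{leak} can be dropped. The proof is in
Appendix~\ref{app:quad}.

\begin{theorem}[Least squares]\label{thm:quad}
Let Assumptions~\ref{as:W}, \ref{as:f}, \ref{as:Q} and \eqref{tuning} hold, let
$\sigma=0$, and let every $f_i$ be quadratic. Then
\[
\frac1N\sum_i\E|x_i^K-x^\star|^2\le8\mathcal R_0(1-1/T_1)^K .
\]
For $\eta=\epsilon/\bw$, $\delta=\min\{1/2,(\kappa\gap)^{-1/2}\}$ and $\tau=p/L$,
we have $T_1\lesssim\bw(\sqrt{\kappa/\gap}+1/\gap)$.
\end{theorem}

The local Hessians need not be equal or commute. For bounded $\omega$ and
$\kappa\ge1/\gap$, this rate matches the worst-case lower bound of \cite{scaman}
for uncompressed communication.

\subsection{Lower bounds}
The results of this subsection are proved in Appendix~\ref{app:low}. They cover
all constant parameter choices, not only those in \eqref{tuning}.

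\begin{theorem}[Unbiased compressors]\label{thm:low}
Fix $W$ satisfying Assumption~\ref{as:W}, any $\alpha,\beta,\theta>0$, any
$\gamma,\eta\in(0,1]$ and any $\delta\in(0,1)$. Every time constant on the class
defined by Assumptions~\ref{as:f} and~\ref{as:Q}, even restricted to $n=1$,
satisfies
\begin{equation}\label{low}
T\gtrsim\omega\kappa\min\{1,\eta\bw\}+\sqrt{\frac{\bw\kappa}{\eta}}+\frac1\eta
+\delta\bw\kappa .
\end{equation}
If the compressors are required to be independent across agents, then
\eqref{low} holds with $\omega/N$ and $1+\omega/N$ in place of $\omega$ and $\bw$.
\end{theorem}

\begin{corollary}[Optimal leakage]\label{cor:sharp}
Up to factors that depend only on $\gap$,
\[
T^\star(\eta)\asymp\eta\omega\bw\kappa+\sqrt{\frac{\bw\kappa}\eta}+\frac1\eta
\quad\text{for }\eta\le\frac{\epsilon}{2\bw},
\qquad
\inf_{0<\eta\le1}T^\star(\eta)\asymp\sqrt\kappa+(\omega\bw^2\kappa^2)^{1/3}.
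\]
For fixed $W$ and $\omega>0$, as $\kappa\to\infty$, we have
$T^\star(\eta)=\cO(\kappa^{2/3})$ if and only if $\eta\asymp\kappa^{-1/3}$.
\end{corollary}

The last result shows that some assumption beyond contractivity is needed.

\begin{theorem}[Contractive compressors]\label{thm:contr}
Let $0<\delta_0\le1/5$, and fix $W$ and any parameters in \eqref{alg}. Consider
all costs satisfying Assumption~\ref{as:f} and all compressors with
$\E|\cC_i(v)-v|^2\le(1-\delta_0)|v|^2$. Every time constant on this class is at
least $\kappa/(20\delta_0)$.
\end{theorem}

\begin{remark}[Scope]
Our upper bounds assume more than \cite{ced}, which allows the
Polyak--\L ojasiewicz (P\L) condition and biased compressors such as Top-$c$.
Our lower bounds concern CED-EF and do not restrict other algorithms.
Theorem~\ref{thm:low} is a worst-case, mean-square statement. Its proof uses a
compressor with rare large errors, so a particular compressor may allow a
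better rate. We do not show that the factor $\gap^{-1/3}$ in \eqref{upbest} is
necessary.
\end{remark}

\begin{table}[t]
\centering\small
\caption{Time constants with exact gradients and unbiased compression. Here
$\omega\ge1$, $\kappa\ge1/\gap$ and $\|I-W\|=\Theta(1)$. The graph parameter
$\rho_\infty\lesssim1/\gap$ is defined in \cite{lessbit}.}\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
Method&Time constant&Comments\\
\midrule
Kovalev et al.\ \cite{lessbit}&$\omega+\kappa/\gap+\omega\kappa\rho_\infty$
 &Separate message per edge\\
LEAD \cite{lead}&$\omega\kappa/\gap$&\\
CED-EF \cite{ced}&$\omega(\kappa\gap^{-2}+\kappa^{5/4}\gap^{-7/4}
 +\kappa^{3/2}\gap^{-1})$&P\L\ costs, $\eta=\Theta(1)$\\
\midrule
CED-EF, Corollary~\ref{cor:up}&$\omega\kappa^{2/3}\gap^{-1/3}$
 &Sharp in $\omega$ and $\kappa$\\
CED-EF, Theorem~\ref{thm:quad}&$\omega\kappa^{1/2}\gap^{-1/2}$&Quadratic costs\\
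\bottomrule
\end{tabular}
\end{table}

\appendix

\section{Convergence analysis preliminaries}

\subsection{CED-EF in compact form}
Translate so that $x^\star=0$. Let $x,\phi,y\in\mathbb R^{Nn}$ stack the local
variables, and let $e$ stack the \emph{scaled} errors $\beta e_i$. A superscript
$+$ denotes the next iterate. Put $\mathbf f(x)=\sum_if_i(x_i)$ and
\begin{gather*}
R=\gamma(I-W)\otimes I_n,\qquad P=I-R,\qquad u=\phi+e,\qquad
z=\beta y-\theta R\phi+\tau\nabla\mathbf f(0),\\
G(\phi)=\tau\big(\nabla\mathbf f(P\phi)-\nabla\mathbf f(0)\big)+pR\phi,\qquad
s=-G(\phi)-z,\qquad v=s+\eta e .
\end{gather*}
Then $x=P\phi$. Since $\sum_i\nabla f_i(0)=0$ and $y^0=0$, the vector $z$ always
lies in the range of $R$.

Let $w$ be $-\tau$ times the stacked gradient error. Then
$\beta(\hat x-\phi)=s+w$, so the compressor input is $(v+w)/\beta$. Define
$\zeta$ by $\beta q=\delta(v+w+\zeta)$. For all parameter values, \eqref{alg}
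becomes
\begin{equation}\label{compact}
\phi^+=\phi+\delta(v+w+\zeta),\qquad u^+=u+s+w,\qquad z^+=z+\beta R\phi .
\end{equation}
The last identity holds because the terms $\beta\theta Rq$ cancel. By
Assumption~\ref{as:Q}, $\zeta$ has mean zero given the past and $w$, and its
conditional second moment is at most $\omega|v+w|^2$.

\subsection{Weighted geometry}
Until the end of Appendix~\ref{app:quad} we assume \eqref{tuning}. Then
$\frac12I\preceq P\preceq I$, and the nonzero eigenvalues of $R$ are at least
$\gap/4$. We use the inner product $\ip ab=a^\top Pb$ with norm $\|\cdot\|$, so
that $\|a\|^2\le|a|^2\le2\|a\|^2$. We write $\|a\|_A^2=\ip a{Aa}$, and $R^\dagger$
denotes the pseudoinverse.

In this geometry, $G$ is the gradient of
\[
\Phi(\phi)=\tau\big(\mathbf f(P\phi)-\mathbf f(0)-\nabla\mathbf f(0)^\top P\phi\big)
+\frac p2\|\phi\|_R^2\ \ge\ \frac p2\|\phi\|_R^2 .
\]
Let $D(a,b)=\ip{G(a)-G(b)}{a-b}$. Assumption~\ref{as:f} gives
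\[
\tau\mu\|a-b\|_P^2+p\|a-b\|_R^2\le D(a,b)\le\tau L\|a-b\|_P^2+p\|a-b\|_R^2 .
\]
Since $P+R=I$ and $\tau L\le p$, the function $\Phi$ is convex and $p$-smooth.
Hence
\begin{equation}\label{mono}
D(a,b)\ge\max\big\{\tau\mu\|a-b\|^2,\ p\|a-b\|_R^2,\ \|G(a)-G(b)\|^2/p\big\}.
\end{equation}

\section{Intermediate lemmas}

\subsection{The Lyapunov function}
Set
\[
b=\frac{\delta}{2-\delta}\in\Big[\frac\delta2,\frac{2\delta}3\Big],\qquad
b'=(1-2\eta)b,\qquad \varsigma=\frac{b'}{2\eta}.
\]
Then $(1+b)\delta=2b$ and $b/b'\le9/8$. Define the Moreau envelope of the
Lagrangian,
\[
M(\psi,z)=\min_\chi\Big\{\Phi(\chi)+\ip z\chi+\frac1{2\varsigma}\|\psi-\chi\|^2\Big\},
\]
which is convex and $(1/\varsigma)$-smooth in $\psi$. The Lyapunov function is
\begin{equation}\label{V}
V(\phi,e,z)=\frac12\|u\|^2+\frac{\|e\|^2}{2(1-\delta)}
+\frac{\|z\|_{R^\dagger}^2}{2\beta}+\frac{M(\phi-be,z)}{b\eta}.
\end{equation}
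From now on, $\chi$ denotes the minimizer that defines $M(\phi-b'e,z)$. The
gradient of $M(\cdot,z)$ at $\phi-b'e$ is
$r=(\phi-b'e-\chi)/\varsigma=G(\chi)+z$. Thus
\begin{equation}\label{chi}
\phi-\chi=\varsigma(r+2\eta e),\qquad G(\phi)-G(\chi)=-(s+r).
\end{equation}
With $\cD_0=D(\phi,0)$ and $\cD=D(\phi,\chi)$, define the dissipation
\[
\cS=\cD_0+\frac{\cD}{\delta}+\frac{\|r\|^2}{\eta}+\delta\eta\|e\|^2 .
\]
By \eqref{mono}, \eqref{chi} and \eqref{tuning},
\begin{equation}\label{sbound}
\|s\|^2\le2p\cD+2\|r\|^2
\le\frac{2\epsilon}{\bw}\Big(\frac\cD\delta+\frac{\|r\|^2}\eta\Big).
\end{equation}

\begin{lemma}[Comparison]\label{lem:comp}
For every state with $z$ in the range of $R$, we have
$\frac14\|\phi\|^2\le V\le\frac18T_1\cS$. At the initial state,
$V\le N\mathcal R_0$.
\end{lemma}

\begin{proof}
Since $\Phi\ge\frac p2\|\cdot\|_R^2$, we have $M\ge-\|z\|_{R^\dagger}^2/(2p)$.
Also $1/(2pb\eta)\le1/(16\beta)$. Therefore
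$V\ge\frac12\|u\|^2+\frac12\|e\|^2\ge\frac14\|\phi\|^2$.

For the upper bound, use $\phi$ as a competitor in $M(\phi-be,z)$. Convexity
gives $\Phi(\phi)\le\cD_0$, and \eqref{mono} gives
$\ip z\phi\le\|z\|_{R^\dagger}^2/(2p)+\cD_0/2$. It follows that
\begin{equation}\label{Vup}
V\le\|\phi\|^2+4\|e\|^2+\frac{3\cD_0}{\delta\eta}+\frac{4\|z\|^2}{\beta\gap}.
\end{equation}
Initially $e=0$, $R\phi=0$ and $z=\tau\nabla\mathbf f(0)$, so \eqref{Vup} yields
$V\le N\mathcal R_0$.

In general, $z=r-G(\phi)+(G(\phi)-G(\chi))$ and $\eta\le p$, so
$\|z\|^2\le3(\|r\|^2+p\cD_0+p\cD)\le3p\cS$. Together with
$\|\phi\|^2\le\cD_0/(\tau\mu)$ and $\gap<2$, this gives
\[
V\le\Big(\frac1{\tau\mu}+\frac4{\delta\eta}+\frac{192}{\delta\eta\gap}\Big)\cS
\le\frac{T_1}8\cS .\qedhere
\]
\end{proof}

\subsection{The noiseless step}
The input $h$ in the next lemma is needed only for Theorem~\ref{thm:quad}.

\begin{lemma}[Descent]\label{lem:mean}
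Let $z$ be in the range of $R$, and let $\phi^+=\phi+\delta v$, $u^+=u+s$ and
$z^+=z+\beta R(\phi+h)$ for some vector $h$. Then
\[
V^+\le V-\tfrac12\cS+\ip zh+p\|h\|_R^2 .
\]
\end{lemma}

\begin{proof}
We have $e^+-e=(1-\delta)s-\delta\eta e$. The increments of the first three
terms of \eqref{V} are therefore at most, respectively,
\begin{gather}
-\cD_0-\ip z\phi+\ip es+\tfrac12\|s\|^2,\label{inc1}\\
\ip es-\delta\eta(1-2\delta\eta)\|e\|^2+\|s\|^2,\label{inc2}\\
\ip z{\phi+h}+\tfrac\beta2\|\phi+h\|_R^2 .\label{inc3}
\end{gather}
For the fourth term, let $\psi=\phi-be$ and $\psi'=\phi-b'e=\psi+2b\eta e$. From
$(1+b)\delta=2b$ we get $\psi^+=\psi+2bv-bs=\psi'+bs$. Using $\chi$ as a
competitor, and then the convexity of $M(\cdot,z)$, we obtain
\begin{align*}
M(\psi^+,z^+)&\le M(\psi',z)+b\ip rs+\frac{b^2}{2\varsigma}\|s\|^2+\ip{z^+-z}\chi,\\
M(\psi',z)&\le M(\psi,z)+2b\eta\ip re .
\end{align*}
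By \eqref{chi}, $\cD=-\varsigma\ip{s+r}{r+2\eta e}$. Equivalently,
\[
\ip r{s+2\eta e}=-\cD/\varsigma-2\eta\ip es-\|r\|^2 .
\]
The increment of the fourth term is thus at most
\begin{equation}\label{inc4}
-\frac{2\cD}{b'}-2\ip es-\frac{\|r\|^2}\eta+\frac b{b'}\|s\|^2
+\frac{\beta}{b\eta}\ip{R(\phi+h)}\chi .
\end{equation}
In the sum of \eqref{inc1}--\eqref{inc4}, the terms $\ip es$ and $\ip z\phi$
cancel. Moreover, $\beta\le p/32$, $\beta/(b\eta)\le p/8$ and
\[
\ip{R(\phi+h)}\chi\le2\|\phi\|_R^2+\|h\|_R^2+\|\phi-\chi\|_R^2 .
\]
By \eqref{mono}, the two terms that contain $\beta$ add up to at most
$\frac13(\cD_0+\cD+p\|h\|_R^2)$. Since $2/b'\ge3/\delta$, we conclude that
\[
V^+-V\le-\tfrac23\cS+3\|s\|^2+\ip zh+p\|h\|_R^2 .
\]
Finally, $3\|s\|^2\le6\epsilon\cS\le\cS/6$ by \eqref{sbound}.
\end{proof}

\section{Strongly convex proof}\label{app:up}
In one-step inequalities, $\E$ denotes the expectation given the past.

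\subsection{Proof of Theorem~\ref{thm:up}}
Recursion \eqref{compact} is the step of Lemma~\ref{lem:mean} with $h=0$,
followed by a perturbation of mean zero. The perturbation leaves $z^+$
unchanged. It changes $u^+$, $e^+$ and $\phi^+-be^+$ by $w$,
$(1-\delta)w-\delta\zeta$ and $b(w+2\zeta)$, respectively. Since
$\E\ip w\zeta=0$ and $M(\cdot,z^+)$ is $(1/\varsigma)$-smooth,
\[
\E V^+\le V-\tfrac12\cS+3\E\|w\|^2+5\E\|\zeta\|^2
\le V-\tfrac12\cS+10\omega\|v\|^2+5\bw N\tau^2\sigma^2 .
\]
By \eqref{sbound} and \eqref{leak},
$\omega\|v\|^2\le2\omega\|s\|^2+2\omega\eta^2\|e\|^2\le4\epsilon\cS$. Hence
\begin{equation}\label{Vrec}
\E V^+\le V-\tfrac14\cS+5\bw N\tau^2\sigma^2 .
\end{equation}
For $\sigma=0$, Lemma~\ref{lem:comp} and $|x|^2\le\|\phi\|^2$ now give
\eqref{detrate}.

The network average $\bar u=\bar\phi_e$ obeys
$\bar u^+=\bar u-\frac\tau N\sum_i\nabla F_i(x_i;\xi_i)$. Let
$\bar g=\frac1N\sum_i\nabla f_i(x_i)$. Convexity and smoothness give
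$\nabla f_i(x_i)^\top\bar u\ge f_i(\bar u)-f_i(0)-\frac L2|x_i-\bar u|^2$, so
\[
\bar g^\top\bar u\ge\frac\mu2|\bar u|^2-\frac L{2N}\sum_i|x_i-\bar u|^2 .
\]
Cocoercivity of each $\nabla f_i$ gives $\tau^2|\bar g|^2\le\tau L\cD_0/N$. Since
$\bar x=\bar\phi$, we also have
\[
\sum_i|x_i-\bar u|^2=\sum_i|x_i-\bar x|^2+N|\bar e|^2
\le\frac4\gap\|\phi\|_R^2+\|e\|^2\le\frac{4\cD_0}{p\gap}+\|e\|^2 .
\]
These bounds combine to
\[
\E|\bar u^+|^2\le(1-\tau\mu)|\bar u|^2+\frac{\tau LB}N\cS+\frac{\tau^2\sigma^2}N .
\]
Let $\mathcal L=|\bar u|^2+8\tau LBV/N$. By \eqref{Vrec} and
Lemma~\ref{lem:comp},
\[
\E\mathcal L^+\le(1-1/T_1)\mathcal L+\tau^2\sigma^2(1/N+40\,\bw\tau LB).
\]
Iterating proves \eqref{storate}.\qed

\subsection{Proof of Corollary~\ref{cor:up}}
With $\tau=p/L$, we have $T_1\lesssim\delta\bw\kappa+1/(\delta\eta\gap)$. Choose
\[
\delta=\min\big\{1/2,\ \eta\omega/\epsilon+(\eta\bw\kappa\gap)^{-1/2}\big\}.
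\]
Condition \eqref{leak} holds because $\eta\omega/\epsilon\le1/2$, and
substitution gives \eqref{upeta}.

Writing $\eta=\epsilon t/(2\bw)$, the right side of \eqref{upeta} is of order
$t\omega\kappa+\bw\sqrt{\kappa/(t\gap)}+\bw/(t\gap)$. If the stated choice has
$t=1$, then $\omega\kappa\le\bw\sqrt{\kappa/\gap}$. If it has $t<1$, then the
first two terms both equal $(\omega\bw^2\kappa^2/\gap)^{1/3}$, and the third is
no larger because $\kappa\gap\ge1$. This proves \eqref{upbest}.\qed

\section{Quadratic proof}\label{app:quad}
Here $w=0$ and $G(\phi)=A\phi$, where $A$ is self-adjoint and positive definite
for $\ip\cdot\cdot$, with $pR\preceq A\preceq pI$. Let $\Pi$ be the spectral
projector of $A$ onto its eigenvalues larger than $\eta$. We send the noise
$\Pi\zeta$ to an auxiliary system with no dual variable. Starting from
$\phi_1=u_1=0$, define
\[
v_1=\eta u_1-(A+\eta I)\phi_1,\qquad
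\phi_1^+=\phi_1+\delta(v_1+\Pi\zeta),\qquad u_1^+=u_1-A\phi_1 .
\]
These vectors stay in the range of $\Pi$. Put $\phi_2=\phi-\phi_1$,
$u_2=u-u_1$, $e_2=u_2-\phi_2$, $s_2=-A\phi_2-z$ and $v_2=s_2+\eta e_2$. Then
$v=v_1+v_2$ and
\begin{equation}\label{rem}
\phi_2^+=\phi_2+\delta\big(v_2+(I-\Pi)\zeta\big),\qquad u_2^+=u_2+s_2,\qquad
z^+=z+\beta R(\phi_2+\phi_1).
\end{equation}

\paragraph{The auxiliary system.}
Define
\[
V_1=\Big(1+\frac\delta2\Big)\eta\|u_1\|_{A^{-1}}^2
+\frac{\|\phi_1\|^2+\|\phi_1-\delta u_1\|^2}{2\delta},\qquad
\cS_1=\|\phi_1\|_A^2+\delta\eta\|u_1\|^2 .
\]
On the range of $\Pi$ we have $\eta I\preceq A\preceq pI$. Therefore
\begin{equation}\label{aux}
V_1\le\frac{2\cS_1}{\delta\eta},\qquad
\delta\|v_1\|^2\le2\delta\eta^2\|u_1\|^2+8\delta p\|\phi_1\|_A^2
\le\frac{8\epsilon}{\bw}\cS_1 .
\end{equation}
Without noise, $\phi_1-\delta u_1$ changes by $\delta\eta(u_1-\phi_1)$. When
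$V_1^+$ is expanded, the coefficient of $\eta\ip{\phi_1}{u_1}$ is
$-(2+\delta)+1+(1+\delta)=0$. What remains is
\begin{align*}
\E V_1^+-V_1={}&-\cS_1-2\eta\|\phi_1\|^2+\delta\,\E\|\Pi\zeta\|^2\\
&+\Big(1+\frac\delta2\Big)\eta\|\phi_1\|_A^2+\frac\delta2\|v_1\|^2
+\frac{\delta\eta^2}2\|u_1-\phi_1\|^2 .
\end{align*}
The second line is at most $7\epsilon\cS_1$, so
\begin{equation}\label{V1rec}
\E V_1^+\le V_1-\tfrac12\cS_1+\delta\,\E\|\Pi\zeta\|^2 .
\end{equation}

\paragraph{The remainder.}
Let $V_2$ and $\cS_2$ be $V$ and $\cS$ evaluated at $(\phi_2,e_2,z)$, and let
$r,\chi,\cD_0,\cD$ refer to that state. We apply Lemma~\ref{lem:mean} to
\eqref{rem} with $h=\phi_1$. We have $z=r-A\chi$,
$\|h\|^2\le\|h\|_A^2/\eta$ and $\|\chi\|_A\le\sqrt{\cD_0}+\sqrt\cD$. Hence
\[
\ip zh+p\|h\|_R^2\le\sqrt{3\cS_2}\,\|h\|_A+\|h\|_A^2\le\tfrac14\cS_2+4\cS_1 .
\]
The function $V$ is now a quadratic form. The noise $\zeta_2=(I-\Pi)\zeta$
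therefore adds the expectation of
\[
V(\delta\zeta_2,-\delta\zeta_2,0)\le\delta^2\|\zeta_2\|^2+\frac{\Phi(2b\zeta_2)}{b\eta}
\le(\delta^2+2b)\|\zeta_2\|^2\le2\delta\|\zeta_2\|^2,
\]
where we used $A\preceq\eta I$ on the kernel of $\Pi$. Thus
\begin{equation}\label{V2rec}
\E V_2^+\le V_2-\tfrac14\cS_2+4\cS_1+2\delta\,\E\|\zeta_2\|^2 .
\end{equation}

\paragraph{Combining the bounds.}
By \eqref{sbound},
$\delta\|v_2\|^2\le\|s_2\|^2+2\delta\eta^2\|e_2\|^2\le2\epsilon\cS_2/\bw$. With
\eqref{aux}, this gives
\[
10\delta\,\E\|\zeta\|^2\le40\omega\delta\big(\|v_1\|^2+\|v_2\|^2\big)
\le320\epsilon\cS_1+80\epsilon\cS_2=\tfrac12\cS_1+\tfrac18\cS_2 .
\]
Let $\mathcal H=V_2+10V_1$. From \eqref{V1rec}, \eqref{V2rec}, \eqref{aux} and
Lemma~\ref{lem:comp},
\[
\E\mathcal H^+\le\mathcal H-\tfrac18\cS_2-\tfrac12\cS_1\le(1-1/T_1)\mathcal H .
\]
Initially $\mathcal H\le N\mathcal R_0$, and at all times
$|x|^2\le2\|\phi_1\|^2+2\|\phi_2\|^2\le8\mathcal H$. This proves the rate in
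Theorem~\ref{thm:quad}. The bound on $T_1$ follows by substitution in
\eqref{Tdef}.\qed

\section{Lower bound proofs}\label{app:low}
The parameters are now arbitrary, $\sigma=0$, and $T$ is a time constant. Put
\[
a_L=\tau L,\qquad a_\mu=\tau\mu,\qquad \nu=\sqrt{\delta\eta a_\mu},\qquad
\ell=\max\{\nu,\ \delta(\eta+a_\mu)\}.
\]

\subsection{Auxiliary results}

\begin{lemma}[Linear instances]\label{lem:roots}
Let $f_i(x)=a|x|^2/(2\tau)$ with $a\in[a_\mu,a_L]$. Let every $\cC_i$ be
multiplication by $c\notin\{0,1\}$, acting on $\mathbb R$ or on
$\mathbb C=\mathbb R^2$. If $|x^k|^2=\cO((1-1/T)^k)$ from $x^0=1$, then both roots
of
\begin{equation}\label{char}
\rho^2+c(\eta+a)\rho+c\eta a=0
\end{equation}
satisfy $|1+\rho|^2\le1-1/T$. In particular, $1/(2T)\le|\rho|\le2$.
\end{lemma}

\begin{proof}
All agents stay equal and follow $u^+=u-a\phi$ and
$\phi^+=\phi+c(\eta u-(\eta+a)\phi)$, with $\phi^0=u^0=1$. The eigenvalues of
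this system are $1+\rho_1$ and $1+\rho_2$, where $\rho_1,\rho_2$ solve
\eqref{char}. Hence
\[
\phi^{k+1}-(1+\rho_1)\phi^k=-(ca+\rho_1)(1+\rho_2)^k .
\]
The polynomial in \eqref{char} equals $c(1-c)\eta a\ne0$ at $\rho=-ca$, so
$ca+\rho_1\ne0$. This proves the claim for $\rho_2$, and $\rho_1$ is symmetric.
\end{proof}

Under Assumption~\ref{as:Q} we may take $\cQ_i=I$, that is, $c=\delta$. For
$a=a_\mu$ the roots have product $\nu^2$, and the larger one has modulus at least
$\ell/2$. For $a=a_L$ they have sum $-\delta(\eta+a_L)$. The lemma therefore gives
\begin{equation}\label{lin}
T\ge\frac{\ell}{4\nu^2},\qquad \delta a_L\le4,\qquad \ell\le4 .
\end{equation}

The hard cost has derivative $\max\{Lx,\mu x\}$. A compression error that moves
the iterate to the steep side is converted into momentum. The iterate then
travels on the flat side, where there is little damping. The next lemma
measures this effect.

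\begin{lemma}[Response to one error]\label{lem:bounce}
Assume $\ell\le4$. Let real sequences satisfy $\phi_0=1$, $m_0=\delta\eta$,
$g_k\ge\max\{a_L\phi_k,a_\mu\phi_k\}$ and
\[
d_k\triangleq\phi_k-\phi_{k+1}=\delta g_k+m_k,\qquad
m_{k+1}=m_k+\delta\eta(g_k-d_k).
\]
Then $E\triangleq\sum_kd_k^2\ge\delta a_L/4$. If $\delta\le1/2$, then also
$E\ge2^{-15}\min\{\eta^2,\kappa\nu^2\}/\ell$.
\end{lemma}

\begin{proof}
We may assume $E<\infty$. The recursion for $m_k$ has the two forms
\begin{equation}\label{mrec}
m_{k+1}=(1-\delta\eta)m_k+\delta\eta(1-\delta)g_k=(1-\eta)m_k+\eta(1-\delta)d_k .
\end{equation}
Let $t$ be the first index with $\phi_t\le1/2$. For $k<t$ we have
$g_k\ge a_L/2$ and $m_k\ge0$, so $d_k\ge\delta a_L/2$. Thus $t$ is finite. Since
$\sum_{k<t}d_k\ge1/2$, we get $E\ge\delta a_L/4$.

\emph{Momentum gained.} Let $\delta\le1/2$ and $\bar m=\max_{k\le t}m_k$. Summing
the two forms in \eqref{mrec} over $k<t$ gives
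\[
\bar m(1+\delta\eta t)\ge\delta\eta a_Lt/4,\qquad \bar m(1+\eta t)\ge\eta/4 .
\]
Write $\nu_L=\sqrt{\delta\eta a_L}=\sqrt\kappa\,\nu$. If $t\le1/\nu_L$, the second
inequality gives $\bar m\ge\frac18\min\{\eta,\nu_L\}$. If $t>1/\nu_L$ and
$a_L\ge\delta\eta$, the first gives
$\bar m\ge\frac18\min\{a_L,\nu_L\}=\nu_L/8$. If $a_L<\delta\eta$, then
$\bar m\ge m_0\ge\nu_L$. In all cases,
\begin{equation}\label{mbar}
\bar m\ge\tfrac18\min\{\eta,\sqrt\kappa\,\nu\}.
\end{equation}

\emph{Momentum retained.} Let $k_0\le t$ attain $\bar m$, and let
$H=\lceil1/(2\ell)\rceil\le9/(2\ell)$. Consider $0\le j<H$, so that
$j<1/(2\ell)$. Since $\phi_{\max\{k_0-1,0\}}>0$, the Cauchy--Schwarz inequality
gives $\phi_{k_0+j}\ge-\sqrt{HE}$. Hence $g_{k_0+j}\ge-a_\mu\sqrt{HE}$. The first
form in \eqref{mrec} then yields
\[
m_{k_0+j}\ge(1-j\delta\eta)\bar m-j\nu^2\sqrt{HE},\qquad
d_{k_0+j}\ge\frac{\bar m}2-\frac{3\ell}2\sqrt{HE}.
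\]
At least one of these $H$ increments is at most $\sqrt{E/H}$. Therefore
\[
\bar m/2\le(1+\tfrac32\ell H)\sqrt{E/H}\le8\sqrt{E/H},
\]
and so $E\ge\bar m^2/(512\ell)$. Now use \eqref{mbar}.
\end{proof}

Let $E_0$ be the largest of the lower bounds on $E$ that
Lemma~\ref{lem:bounce} provides for the given parameters.

\begin{lemma}[Repeated errors]\label{lem:renew}
If a time constant exists on the class of Theorem~\ref{thm:low}, then
$\omega E_0\le1$. If one exists on the subclass with independent compressors,
then $\omega E_0\le N$.
\end{lemma}

\begin{proof}
Take $n=1$, $f_i'(x)=\max\{Lx,\mu x\}$ and $\cQ_i(v)=v+Y_i|v|$, where
\[
Y_i=\begin{cases}
\sqrt{\omega(1-\pi)/\pi}&\text{with probability }\pi\quad\text{(a jump)},\\
-\sqrt{\omega\pi/(1-\pi)}&\text{with probability }1-\pi,
\end{cases}
\]
is drawn afresh in each iteration. Assumptions~\ref{as:f} and~\ref{as:Q} hold
for every $\pi\in(0,1)$. We treat independent $Y_i$. If instead all $Y_i$ are
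equal, the agents stay equal, and the same argument with $N=1$ and $R=0$ proves
the first claim.

Write the state as $X=(\phi,u,z)$, with $z$ in the range of $R$. Let $\Psi$ be
the map \eqref{compact} without noise. Both $\Psi(X)$ and $v(X)$ are continuous
and positively homogeneous. One iteration applies $\Psi$ and adds
$\delta Y_i|v_i(X)|$ to $\phi_i$. Let $X_j$ be the state in which $\phi$ is the
$j$th unit vector and $u=z=0$.

Along the trajectory $\Psi^k(X_j)$, the quantities
\[
\phi_k=\one^\top\phi^k,\qquad m_k=-\delta\eta\one^\top e^k,\qquad
g_k=\tau\textstyle\sum_if_i'(x_i^k)
\]
satisfy the hypotheses of Lemma~\ref{lem:bounce}. Indeed, $\one^\top R=0$,
$\one^\top z=0$, $\one^\top x=\one^\top\phi$, and a sum of maxima is at least the
maximum of the sums. Since $d_k=-\delta\one^\top v^k$, we obtain
$\sum_k|\delta v(\Psi^kX_j)|^2\ge E_0/N$.

Suppose that $\omega E_0>N$. For each $j$, choose a finite set $I_j$ of pairs
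$(i,k)$ with $v_i(\Psi^kX_j)\ne0$ such that
\begin{equation}\label{gain}
\omega\sum_{(i,k)\in I_j}|\delta v_i(\Psi^kX_j)|^2>1 .
\end{equation}
Let $\mathcal U$ be the union of the balls of radius $\varrho$ around
$X_1,\dots,X_N$, and start the random recursion in the $j$th ball. Let $A_{ik}$
be the event that the first jump occurs in iteration $k$, and at agent $i$
only. These events are disjoint, and
$\Pr(A_{ik})=\pi(1-\pi)^{N(k+1)-1}$. On $A_{ik}$ the trajectory up to time $k+1$
is deterministic, and
\[
X^{k+1}=J_{ik}X_i+\cO(1),\qquad
J_{ik}=\delta\sqrt{\omega(1-\pi)/\pi}\;|v_i(X^k)| .
\]
For $(i,k)\in I_j$, the term $\cO(1)$ stays bounded and
$v_i(X^k)\to v_i(\Psi^kX_j)\ne0$ as $\varrho,\pi\to0$, uniformly over the ball.
Choose $\varrho$ small and then $\pi$ small. Using \eqref{gain}, we can ensure
that for every starting state in $\mathcal U$,
\[
(\one^\top\phi^0)^2\ge\tfrac14,\qquad
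X^{k+1}\in J_{ik}\,\mathcal U\ \text{ on }A_{ik}\text{ for }(i,k)\in I_j,\qquad
\sum_{(i,k)\in I_j}\Pr(A_{ik})J_{ik}^2\ge1 .
\]
Let $Z$ be the infimum of $\E\sum_{k\ge0}(\one^\top\phi^k)^2$ over starting states
in $\mathcal U$. The Markov property and homogeneity give $Z\ge\frac14+Z$, so
$Z=\infty$.

Finally, use the standard initialization with $x^0=1$. Then $v_i^0=-a_L\ne0$.
For small $\pi$, the event $A_{10}$ leads into a positive multiple of
$\mathcal U$. Hence $\sum_k\E|x^k|^2=\infty$, which contradicts the existence of
a time constant.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low} and Corollary~\ref{cor:sharp}}
Lemmas~\ref{lem:bounce} and~\ref{lem:renew} give $\omega\delta a_L\le4$. With
\eqref{lin}, this yields $\bw\delta a_L\le8$. Therefore
$\nu^2\le8\eta/(\bw\kappa)$ and $1/a_\mu\ge\delta\bw\kappa/8$. Inserting the two
terms that define $\ell$ into \eqref{lin} gives
\[
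T\ge\frac1{4\nu}\gtrsim\sqrt{\frac{\bw\kappa}\eta},\qquad
T\ge\frac14\Big(\frac1\eta+\frac1{a_\mu}\Big)\gtrsim\frac1\eta+\delta\bw\kappa .
\]
If $\delta>1/2$, the last bound also gives $T\gtrsim\omega\kappa$. If
$\delta\le1/2$, the two lemmas give
$\ell\gtrsim\omega\min\{\eta^2,\kappa\nu^2\}$, and so
\[
T\ge\frac\ell{4\nu^2}\gtrsim\omega\min\{\eta^2/\nu^2,\kappa\}
\gtrsim\omega\kappa\min\{\eta\bw,1\}.
\]
This proves \eqref{low}. The variance entered only through
Lemma~\ref{lem:renew}, so the independent case follows with $\omega/N$ in place
of $\omega$.

The first formula of Corollary~\ref{cor:sharp} follows from \eqref{upeta} and
\eqref{low}. For the second, the upper bound is \eqref{upbest}, because
$\bw\sqrt\kappa\lesssim\sqrt\kappa+(\omega\bw^2\kappa^2)^{1/3}$. For the lower
bound, \eqref{low} always gives $T\gtrsim\sqrt\kappa$. If $\eta\bw\le1$, then
\[
T^3\gtrsim(\eta\omega\bw\kappa)(\bw\kappa/\eta)=\omega\bw^2\kappa^2 .
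\]
If $\eta\bw>1$, then
$T^3\gtrsim\max\{\omega\kappa^2,\omega^3\kappa^3\}\gtrsim\omega\bw^2\kappa^2$.

Now fix $\omega>0$. By \eqref{low}, $T=\cO(\kappa^{2/3})$ requires both
$\eta\kappa$ and $\sqrt{\kappa/\eta}$ to be $\cO(\kappa^{2/3})$, which means
$\eta\asymp\kappa^{-1/3}$. The converse is \eqref{upeta}.\qed

\subsection{Proof of Theorem~\ref{thm:contr}}
Multiplication by $c$ is an admissible compressor when $|1-c|^2\le1-\delta_0$.
For $c=1$ and identical quadratic costs, the method is gradient descent with
stepsize $\tau$. Hence $a_L\le2$. There are three cases.

\emph{Case $a_L<5\delta_0\eta$.} Apply Lemma~\ref{lem:roots} with $c=\delta_0$ and
$a=a_\mu$. Since $|1/\rho_1+1/\rho_2|\ge1/a_\mu$, one root has modulus at most
$2a_\mu\le10\delta_0/\kappa$. Thus $T\ge\kappa/(20\delta_0)$.

\emph{Case $\eta\le a_\mu$.} For the same instance,
\[
1-1/T\ge(1+\rho_1)(1+\rho_2)\ge1-2\delta_0a_\mu\ge1-4\delta_0/\kappa,
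\]
so $T\ge\kappa/(4\delta_0)$.

\emph{Remaining case.} There exists $a\in[a_\mu,a_L]\cap[5\delta_0\eta,\eta]$.
Choose $\rho$ with $|1+\rho|=1$ and $|\rho|^2=\eta a$. Then $\rho$ is not real,
and $\operatorname{Re}\rho=-\eta a/2$. Put
\[
\Lambda=(\eta+a)\rho+\eta a,\qquad c=-\rho^2/\Lambda,\qquad\text{so that}\qquad
1-c=(\rho+a)(\rho+\eta)/\Lambda .
\]
Then $c\notin\{0,1\}$, and $\rho$ solves \eqref{char}. Expanding the squared
moduli gives
\[
|\Lambda|^2-|\rho+a|^2|\rho+\eta|^2=\eta^2a^2\big(2-(1-a)(1-\eta)\big)\ge\eta^2a^2,
\qquad |\Lambda|^2\le5\eta^3a .
\]
Therefore $1-|1-c|^2\ge a/(5\eta)\ge\delta_0$, and $c$ is admissible. Since
$|1+\rho|=1$, Lemma~\ref{lem:roots} shows that no time constant exists in this
case.\qed

\begin{thebibliography}{99}\small
\bibitem{ced} S. Alghunaim and K. Yuan, ``CED-EF: Compressed exact diffusion with
error feedback for multi-agent learning,'' arXiv:2608.23013, 2026.
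\bibitem{ed} K. Yuan, B. Ying, X. Zhao, and A. H. Sayed, ``Exact diffusion for
distributed optimization and learning, Part I: Algorithm development,''
\emph{IEEE Trans. Signal Process.}, 2019.
\bibitem{nids} Z. Li, W. Shi, and M. Yan, ``A decentralized proximal-gradient
method with network independent step-sizes and separated convergence rates,''
\emph{IEEE Trans. Signal Process.}, 2019.
\bibitem{lessbit} D. Kovalev, A. Koloskova, M. Jaggi, P. Richt\'arik, and
S. U. Stich, ``A linearly convergent algorithm for decentralized optimization:
Sending less bits for free!'' arXiv:2011.01697, 2020.
\bibitem{lead} X. Liu, Y. Li, R. Wang, J. Tang, and M. Yan, ``Linear convergent
decentralized optimization with compression,'' in \emph{ICLR}, 2021.
\bibitem{proxlead} Y. Li, X. Liu, J. Tang, M. Yan, and K. Yuan, ``Decentralized
composite optimization with compression,'' arXiv:2108.04448, 2021.
\bibitem{cedas} K. Huang and S. Pu, ``CEDAS: A compressed decentralized stochastic
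gradient method with improved convergence,'' arXiv:2301.05872, 2023.
\bibitem{motef} R. Islamov, Y. Gao, and S. U. Stich, ``Towards faster decentralized
stochastic optimization with communication compression,'' arXiv:2405.20114, 2024.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e,
``Optimal algorithms for smooth and strongly convex distributed optimization in
networks,'' in \emph{ICML}, 2017.
\bibitem{opapc} D. Kovalev, A. Salim, and P. Richt\'arik, ``Optimal and practical
algorithms for smooth and strongly convex decentralized optimization,'' in
\emph{NeurIPS}, 2020.
\bibitem{adiana} Z. Li, D. Kovalev, X. Qian, and P. Richt\'arik, ``Acceleration for
compressed gradient descent in distributed and federated optimization,''
arXiv:2002.11364, 2020.
\bibitem{eclk} X. Qian, P. Richt\'arik, and T. Zhang, ``Error compensated
distributed SGD can be accelerated,'' arXiv:2010.00091, 2020.
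\bibitem{he} Y. He, X. Huang, and K. Yuan, ``Unbiased compression saves
communication in distributed optimization: When and how much?''
arXiv:2305.16297, 2023.
\bibitem{tight1} D. Berg Thomsen, A. Taylor, and A. Dieuleveut, ``Tight analyses of
first-order methods with error feedback,'' arXiv:2506.05271, 2025.
\bibitem{tight2} D. Berg Thomsen, A. Taylor, and A. Dieuleveut, ``A tight theory of
error feedback algorithms in distributed optimization,'' arXiv:2605.31594, 2026.
\bibitem{econtrol} Y. Gao, R. Islamov, and S. U. Stich, ``EControl: Fast distributed
optimization with compression and error control,'' in \emph{ICLR}, 2024.
\bibitem{stich} S. U. Stich and S. P. Karimireddy, ``The error-feedback framework:
Better rates for SGD with delayed gradients and compressed communication,''
arXiv:1909.05350, 2019.
\bibitem{async} I. Mitliagkas, C. Zhang, S. Hadjis, and C. R\'e, ``Asynchrony begets
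momentum, with an application to deep learning,'' in \emph{Allerton}, 2016.
\bibitem{din} F. Alvarez, H. Attouch, J. Bolte, and P. Redont, ``A second-order
gradient-like dissipative dynamical system with Hessian-driven damping,''
\emph{J. Math. Pures Appl.}, 2002.
\bibitem{qhm} J. Ma and D. Yarats, ``Quasi-hyperbolic momentum and Adam for deep
learning,'' in \emph{ICLR}, 2019.
\bibitem{davis} D. Davis and D. Drusvyatskiy, ``Stochastic model-based minimization
of weakly convex functions,'' \emph{SIAM J. Optim.}, 2019.
\end{thebibliography}

\end{document}
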